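# Slack or Barrier? A Row-Oracle Lower Bound and Budget-Driven Sampling for Entropy-Regularized Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Podlipnova, Mashtaler, Agafonov, Dorn and Gasnikov minimize the sum-exp dual of an entropy-regularized linear program with $m$ constraints by accelerated coordinate descent. Their work bound has an accuracy term and a curvature-growth term. We prove a lower bound for both terms on entropy duals with polynomially many columns, for target gaps below a small multiple of the regularization. It covers every adaptive randomized method that learns the instance through partial derivatives, when these have inverse-polynomial precision on a sublevel set of logarithmic height and are unreliable outside it.

For dense signed matrices with common row constants, both terms are optimal up to logarithms, as long as the bound is at most $m$ passes over the data. With $s$ nonzeros per column, the lower bound holds up to $s$ passes, and its growth term is smaller by a factor of order $\sqrt{m/s}$. We recover this factor in exact arithmetic with a sampling law that follows the current curvature, which those authors left open. The sampler reads matrix entries, so it is not itself an oracle method.

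## 1 Introduction

We consider entropy-regularized linear programs (ELPs)

$$\min_{x\ge0}\Big\{\langle c,x\rangle+\gamma\sum_jx_j(\log x_j-1):\ Ax=b\Big\},\qquad A\in\mathbb R^{m\times n}.$$

We assume that a strictly positive feasible point exists, and that $A^\top q=\mathbf 1$ and $\langle q,b\rangle=1$ for some $q$. Let $a_j$ be the columns of $A$, and put $x_j(\lambda)=\exp((a_j^\top\lambda-c_j)/\gamma)$ and $Z=\sum_jx_j$. The sum-exp and log-sum-exp duals are

$$\phi_{\rm se}(\lambda)=\gamma Z(\lambda)-\langle b,\lambda\rangle,\qquad \phi_{\rm lse}(\lambda)=\gamma\log Z(\lambda)-\langle b,\lambda\rangle .$$

**One method, two terms.** Let $d_i=\operatorname{nnz}(A_{i:})$ and $\rho_i=\|A_{i:}\|_\infty$, and let $\bar H_i$ bound $\partial^2_{ii}\phi_{\rm se}$ at a solution. Starting within distance $r$ of a solution, the method of Podlipnova et al. (2026, Theorem 4.3) reaches dual gap $\varepsilon$. With singleton blocks, and apart from initialization and transient terms, its work is

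$$\widetilde O\Big(\frac r{\sqrt\varepsilon}\sum_id_i\sqrt{\bar H_i}+\frac r\gamma\sum_id_i\rho_i\Big).\tag{1}$$

The first term pays for accuracy. The second pays for the growth of curvature away from the solution.

**Where an improvement could come from.** The analysis behind (1) allows every row to reach its largest curvature at once, although all rows draw on one budget. The authors put the loss at $\sum_i\rho_i/(\sqrt m\rho)$, where $\rho=\max_j\|a_j\|_2$. They call it the price of pre-commitment, and they leave open whether a budget-driven sampling law can avoid it. They prove no lower bound on the work of other methods.

**What earlier lower bounds cover.** Hannah, Feng and Yin (2019) treat smooth functions under a span restriction. Lobanov (2026, Theorem 7) shows that a growth term is necessary on the abstract $(H_0,H_1)$-smooth class, for coordinate methods that sample uniformly and move only along revealed coordinates. Dorn et al. (2026) prove a bound for all randomized methods on quadratics, and our proof rests on it. A later preprint (arXiv:2612.48260, Theorem C.2) composes their quadratics with an increasing function to treat $(H_0,H_1)$-smooth functions under a comparison oracle.

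None of these results concerns entropy duals, and such structure can change an exponent. For example, Karmarkar, O'Carroll and Sidford (2026) solve ball–simplex games with $\widetilde O(\varepsilon^{-2/3})$ matrix–vector products, where smoothing gives $\widetilde O(\varepsilon^{-1})$. Wu and Fang (2026) give the corresponding randomized lower bound.

**Slack or barrier?** On dense signed matrices, (1) is a barrier for methods that rely on finite-precision derivatives from a sublevel set. On sparse matrices, the price of pre-commitment is slack that a method reading the entries can remove.

**Contributions.**

1. Theorem 3.1 proves a two-term lower bound on ELPs, in the oracle model of Section 2, for bounds up to the column sparsity $s$. It places no span condition on the iterates and no condition on the choice of rows.
2. Proposition 3.2 shows that the method behind (1) works in the same model. In the dense case, this determines the complexity up to logarithms for bounds up to $m$ passes. Corollary 3.3 carries the accuracy term over to positive matrices with computable constants.
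3. Theorem 4.1 gives a budget-driven coordinate method with polylogarithmic overhead per touched nonzero. For $\{0,\pm\alpha\}$ matrices with equal row degrees, it removes the whole price of pre-commitment. On the class of Theorem 3.1, its work has the order of the lower bound throughout the range just stated.

## 2 The row oracle

Write $F$ and $F_{\rm lse}$ for the gaps of the two duals. Then $F_{\rm lse}\le F$ (Podlipnova et al., Proposition 2.1). Let $\lambda^\star$ minimize $\phi_{\rm se}$ and put $x^\star=x(\lambda^\star)$, so that $\sum_jx_j^\star=1$.

If $x_j(\lambda)=x_j^\star e^{\xi_j}$, then $F(\lambda)=\gamma\sum_jx^\star_j(e^{\xi_j}-1-\xi_j)$. Their scalar inequality $e^\xi\le2(e^\xi-1-\xi)+2\log2$ gives, for any weights $\ell_j\ge0$,

$$\sum_j\ell_jx_j(\lambda)\le\frac32\sum_j\ell_jx_j^\star+\frac{2\max_j\ell_j}{\gamma}F(\lambda).\tag{2}$$

We measure the curvature of row $i$ by

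$$h_i(\lambda)=\frac{\rho_i}\gamma\sum_j|A_{ij}|\,x_j(\lambda)\ \ge\ \partial^2_{ii}\phi_{\rm se}(\lambda),\qquad h_i^\star=h_i(\lambda^\star).$$

Equality holds when all nonzeros of the row have the same magnitude. For a nonnegative row, $h^\star_i$ is the computable constant $\rho_ib_i/\gamma$.

**Definition 2.1 ($w$-oracle).** Suppose $|A_{ij}|\le\alpha$. A query $(i,\lambda)$ costs $d_i$ and returns a real number. If $F_{\rm lse}(\lambda)\le w\gamma$, that number must lie within $e^{-w}\alpha Z(\lambda)$ of $\partial_i\phi_{\rm se}(\lambda)$. Otherwise it is unconstrained. The oracle may be randomized.

A *method of work $W$* chooses its queries and its output $\widehat\lambda$ as Borel functions of a random seed and the previous answers. It spends at most $W$ on every history, and its other computation is free. It *solves* a class if $F_{\rm lse}(\widehat\lambda)\le\varepsilon$ with probability at least $2/3$, for every instance in the class and every $w$-oracle.

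A block gradient is a list of row queries with the same total cost. The model therefore includes every block partition, and a full gradient costs one pass, $\operatorname{nnz}(A)$.

**Definition 2.2 (The class $\mathcal E$).** Fix integers $t,D,n_0\ge1$ and positive numbers $\alpha,\bar h,r,\gamma,\varepsilon$. The class $\mathcal E$ consists of the ELPs with the following properties.

- The matrix has $t$ disjoint dense groups, each with $D$ rows and $n_0$ columns, and one extra column. These rows have right-hand side zero.
- A further row, numbered $0$, has all its entries and its right-hand side equal to $\rho_0=\sqrt{\gamma\bar h}$.
- All entries satisfy $|A_{ij}|\le\alpha$, and all rows satisfy $h_i^\star\le\bar h$.
- $F(0)\le40\varepsilon$, and some minimizer of $\phi_{\rm se}$ has norm at most $r$.

Thus $m=tD+1$, $n=tn_0+1$, and each column has at most $s=D+1$ nonzeros. The method knows all parameters, the sparsity pattern and $b$. A query to row $0$ estimates $Z(\lambda)$, and hence the values of both duals.

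## 3 The lower bound

### 3.1 Both terms

Put

$$K_0=r\sqrt{\frac{\bar h}{\varepsilon}},\qquad K_1=\frac{r\alpha}{\gamma\sqrt t},\qquad K=K_0+K_1 .$$

Throughout this section we assume

$$\varepsilon\le10^{-4}\gamma,\qquad \frac{\varepsilon}{r^2}\le\bar h\le\frac{\alpha^2}{\gamma t},\qquad w\ge2\log\frac{mK\gamma}{\varepsilon}.\tag{3}$$

The lower limit on $\bar h$ says that $K_0\ge1$. The upper limit reflects that the $t$ groups share one unit of mass.

**Theorem 3.1 (Row-oracle lower bound).** There are absolute constants $c,C>0$ with the following property. Assume (3) and let $n_0=\lceil e^{Cw}\rceil$. Every method that solves $\mathcal E$ with a $w$-oracle has work

$$W\ \ge\ \operatorname{nnz}(A)\Big(\frac{c\,\min\{s,\ K_0+K_1\}}{w^4}-1\Big).$$

At the smallest admissible $w$, the number of columns is polynomial in $mK\gamma/\varepsilon$ and the loss $w^4$ is polylogarithmic. The choice $\bar h=\varepsilon/r^2$ gives $K_0=1$ and isolates the growth term.

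On $\mathcal E$, the bound (1) is $\widetilde O(\operatorname{nnz}(A)(K_0+\sqrt tK_1))$. For $t=1$ this has the order of the lower bound when $K\le m$. It also survives the errors of the oracle.

**Proposition 3.2 (Tightness in the dense case).** Assume (3) and $t=1$. Algorithm 1 of Podlipnova et al., with each answer soft-thresholded by $4\alpha e^{-w}$, solves $\mathcal E$ with any $w$-oracle in work $O(\operatorname{nnz}(A)K)$.

The accuracy term does not need signed entries.

**Corollary 3.3 (Positive matrices).** Assume (3) with $t=1$ and $\bar h=\alpha^2/\gamma$, and let $n_0=\lceil e^{Cw}\rceil$. Consider the ELPs with $2D+1$ rows, $n_0+1$ columns, entries in $[\alpha,3\alpha]$, initial gap $F(0)\le40\varepsilon$, and a minimizer of norm at most $r$. Solving them with a $w$-oracle requires work at least

$$\operatorname{nnz}(A)\Big(\frac{c'}{w^4}\min\Big\{D,\ \frac{r\alpha}{\sqrt{\gamma\varepsilon}}\Big\}-1\Big)$$

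for an absolute constant $c'>0$.

For these matrices, the computable constants $\rho_ib_i/\gamma$ are of order $\alpha^2/\gamma$.

### 3.2 Gaussian columns

The proof is a reduction from the following result.

**Theorem 3.4 (Dorn et al., 2026, Corollary 2.4).** Let $0<\mu\le L$, $R>0$ and $0<\varepsilon_0\le LR^2/32$. Suppose a randomized Borel algorithm makes at most $T$ exact value queries. Suppose it finds an $\varepsilon_0$-minimizer with probability at least $2/3$ for each quadratic $f$ on $\mathbb R^D$ that has $\mu I\preceq\nabla^2f\preceq LI$ and a minimizer of norm at most $R$. Then

$$T\ge\frac D{4096}\min\Big\{D,\ \sqrt{L/\mu},\ \sqrt{LR^2/\varepsilon_0}\Big\}.$$

If $a\sim N(\beta,\Sigma)$, then $\mathbb Ee^{a^\top y}=e^{Q(y)}$ with $Q(y)=\beta^\top y+\frac12y^\top\Sigma y$. The same identity underlies positive random features (Choromanski et al., 2021). A group of sampled Gaussian columns therefore imitates the exponential of a quadratic.

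With polynomially many samples, the largest entry of a row exceeds its standard deviation only by a logarithmic factor. This is what lets the lower bound scale with $\rho_i$.

The depth of the quadratic selects the term. If $\min Q$ is close to zero, then $e^Q$ is nearly quadratic and we obtain $K_0$. If $-\min Q$ is logarithmically large, the hard columns lose almost all their mass at the solution. They then contribute almost nothing to $h_i^\star$, and we obtain $K_1$.

The imitation is not uniform, because it fails at points aligned with one sample. We need it only at the queried points, and a coupling makes those independent of the samples. Appendices A and B give the proof, and Appendix D proves Proposition 3.2 and Corollary 3.3.

## 4 Budget-driven sampling

This section concerns arbitrary ELPs without zero rows. As in Podlipnova et al., the entries of $A$ can be read and real arithmetic is exact. Define

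$$\ell_j=\frac1{\operatorname{nnz}(A)}\sum_id_i\rho_i|A_{ij}|,\qquad \widehat\rho^{\,2}=\max_j\ell_j .$$

The method is given one scalar

$$\widehat h\ \ge\ \frac1{\operatorname{nnz}(A)}\sum_id_ih_i^\star=\frac1\gamma\sum_j\ell_jx_j^\star .$$

The computable choice $\widehat h=\widehat\rho^{\,2}/\gamma$ is always valid.

**Algorithm 1.** The inputs are $z$, $r\ge\|z-\lambda^\star\|_2$, $\bar\Delta\ge F(z)$, $\varepsilon\in(0,\bar\Delta)$ and $\widehat h$, with $r>0$. The *levels* are the numbers $2^l\varepsilon/(\gamma n)$ for $0\le l\le J$. Here $J$ is the first index whose level is at least $2+48\bar\Delta/\gamma$.

Set $u_0=v_0=z$, $T_0=r^2/(2\bar\Delta)$ and $\Pi=3r^2$. While $T_k<\Pi/\varepsilon$, do the following.

1. Put $\Delta_k=\Pi/T_k$, $B_k=8\widehat h+34\widehat\rho^{\,2}\Delta_k/\gamma^2$ and $M_k=\operatorname{nnz}(A)\sqrt{B_k}$.
2. Let $\delta_k>0$ solve $M_k^2\delta_k^2=T_k+\delta_k$. Put $T_{k+1}=T_k+\delta_k$ and $y_k=(T_ku_k+\delta_kv_k)/T_{k+1}$.
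3. Let $\tilde x_j$ be the smallest level that is at least $x_j(y_k)$, and define
$$L_{k,i}=\frac{2\rho_i}\gamma\Big(|b_i|+\sum_j|A_{ij}|\tilde x_j\Big).$$
Abort and return $z$ if some $x_j(y_k)$ exceeds every level, or if $\sum_id_iL_{k,i}>\operatorname{nnz}(A)B_k$.
4. Draw row $i$ with probability
$$p_{k,i}=\frac{1+L_{k,i}/B_k}{2\operatorname{nnz}(A)} .$$
With the remaining probability draw no row, and set $u_{k+1}=y_k$ and $v_{k+1}=v_k$.
5. If row $i$ was drawn, let $g_i=\partial_i\phi_{\rm se}(y_k)$ and set
$$u_{k+1}=y_k-\frac{g_i}{L_{k,i}}e_i,\qquad v_{k+1}=v_k-\frac{\delta_kg_i}{p_{k,i}}e_i .$$

Return the last $u_k$.

**Theorem 4.1 (Sparse work with a shared budget).** With probability at least $2/3$, Algorithm 1 returns a point with $F\le\varepsilon$. It can be implemented in expected work

$$O\Big(\operatorname{nnz}(A)\Big(1+r\sqrt{\widehat h/\varepsilon}+\frac{r\widehat\rho}{\gamma}\Big)\log^3\frac{2n(\gamma+\bar\Delta)}{\varepsilon}\Big).$$

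The potential and the interpolation argument are those of Podlipnova et al. What changes is that step 3 needs no scan of the factors.

In the lazy representation of accelerated coordinate descent (Lee and Sidford, 2013), $\log x_j(y_k)$ is an affine function of $1/T_{k+1}$ until a row containing $j$ is drawn. It is therefore monotone, and it crosses only logarithmically many levels between two touches. Those crossings can be scheduled in advance, as in a kinetic data structure (Basch, Guibas and Hershberger, 1999). The law in step 4 is affine in $\tilde x$, so it can be sampled without computing all the $L_{k,i}$. Appendix C has the details.

**The gain.** Suppose the entries lie in $\{0,\pm\alpha\}$, the rows have equal degrees, and the largest column has $s$ nonzeros. Then $\widehat\rho=\alpha\sqrt{s/m}$. The growth term of (1) falls by

$$\sqrt{m/s}=\frac{\sum_i\rho_i}{\sqrt m\,\rho},$$

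which is the price of pre-commitment. If every row has both signs, the computable range–moment constant of Podlipnova et al. is $\bar H_i=\alpha^2/\gamma$. The computable accuracy term then falls by the same factor.

On $\mathcal E$, under (3), we may take $\widehat h=\bar h$, and $\widehat\rho^{\,2}\le\alpha^2/t+\rho_0^2\le2\alpha^2/t$. The three bounds compare as follows.

| Result | Passes over the data on $\mathcal E$ | Access |
|---|---|---|
| Bound (1) | $\widetilde O(K_0+\sqrt t\,K_1)$ | partial derivatives |
| Theorem 4.1 | $\widetilde O(K_0+K_1)$ | matrix entries |
| Theorem 3.1 | at least $c\min\{s,K_0+K_1\}/w^4-1$ | $w$-oracle |

Iterate-dependent sampling has precedents. Stich, Raj and Jaggi (2017) use it without acceleration. Carmon, Jin, Sidford and Tian (2020) obtain related savings from sparsity for matrix games, using primal–dual variance reduction and lazily maintained exponential weights. Theorem 4.1 obtains the saving within accelerated coordinate descent, with an accuracy term governed by the curvature at the solution.

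## 5 Discussion and limitations

Four restrictions limit these results.

*The oracle.* The hard instances have far more than $e^w$ columns, so the oracle does not resolve a single column of typical weight. We prove nothing about exact derivatives, about reliable answers where $F_{\rm lse}>w\gamma$, or about methods that read entries. Tightness within one model is established only for $t=1$.

*The range.* The lower bound stops at $s$ passes. It says little about transport, where $s=2$.

*Signs.* The lower bound for the growth term uses signed rows, together with a bound $\bar h$ on the true curvature that can lie far below the computable constants. We make no claim about the growth term for nonnegative matrices.

*Uneven rows.* Theorem 4.1 uses $\rho_i|A_{ij}|$ in place of $A_{ij}^2$, and it averages before taking square roots. It does not improve on (1) for every matrix.

## Appendix A. The hard instances

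**Scaling.** Replace $(A,b,c,\lambda)$ by $(A/\alpha,b/\alpha,c/\gamma,\alpha\lambda/\gamma)$ and divide the duals by $\gamma$. This preserves $K_0$, $K_1$, condition (3) and the oracle. In Appendices A and B we therefore take $\alpha=\gamma=1$. Put $\eta=e^{-2w}$.

**Parameters.** Choose a mass $\omega$, a depth $\chi$ and an entry bound $\bar\rho$ as follows.

| Case | $\omega$ | $\chi$ | $\bar\rho$ |
|---|---|---|---|
| $K_0\ge K_1$ | $1/2$ | $32\varepsilon$ | $\sqrt{t\bar h}$ |
| $K_0<K_1$ | $16\varepsilon$ | $\log(64K_1^2/K_0^2)$ | $1$ |

Let $\theta=\min\{\chi,1\}$. By (3), in both cases

$$\omega\theta=16\varepsilon,\quad \omega\le\tfrac12,\quad \bar\rho\le1,\quad \chi\le w,\quad \eta\le\min\{\varepsilon,e^{-\chi}\},\quad t/\omega\le e^{w/2}.$$

With an absolute constant $C'\ge13$ fixed below, set

$$\sigma=\frac{\bar\rho}{C'\sqrt w},\qquad k=\min\Big\{D,\ \frac{r\sigma}{10\sqrt{t\chi}}\Big\}.$$

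The second entry of the minimum is $K_0/(10C'\sqrt{32w})$ in the first case and $K_1/(10C'\sqrt{w\chi})$ in the second. Hence

$$k\ge c_1\min\{s,K\}/w\tag{4}$$

for an absolute $c_1>0$. If $k<6$, Theorem 3.1 is trivial once $c$ is small enough. We assume $k\ge6$.

**Quadratics.** Let $\mathcal Q$ be the compact set of functions $Q(y)=\beta^\top y+\frac12y^\top\Sigma y$ on $\mathbb R^D$ with

$$\sigma^2k^{-2}I\preceq\Sigma\preceq\sigma^2I,\qquad \chi\le-\min Q\le2\chi .$$

Since $\beta^\top\Sigma^{-1}\beta=-2\min Q\le4\chi$, we have $|\beta_i|\le2\sigma\sqrt\chi$ and

$$\Big|Q(y)-\tfrac12\|y\|_\Sigma^2\Big|\le2\sqrt\chi\,\|y\|_\Sigma .\tag{5}$$

**The instance.** Fix $Q_1,\dots,Q_t\in\mathcal Q$, with coefficients $(\beta_G,\Sigma_G)$. Draw independent $\zeta_1,\dots,\zeta_{n_0}\sim N(0,I_D)$.

Column $j$ of group $G$ has entries $a_{G,j}=\beta_G+\Sigma_G^{1/2}\zeta_j$ in the rows of that group. Its cost is $-\log(\omega/(tn_0))$. The extra column has cost $-\log(1-\omega)$. Define

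$$\widehat Z_G(y)=\frac1{n_0}\sum_je^{a_{G,j}^\top y},\qquad V(\lambda)=1-\omega+\frac\omega t\sum_G\widehat Z_G(\lambda_G),\qquad \tau=\rho_0\lambda_0 .$$

Then $V\ge1/2$, $V(0)=1$, and

$$Z=e^\tau V,\qquad \phi_{\rm se}=e^\tau V-\tau,\qquad \phi_{\rm lse}=\log V .$$

Let $Y_G=\{y:\|y\|_{\Sigma_G}\le5\sqrt w\}$. Call the sample *good* if the following hold for every $G$.

- (G1) All entries of all $a_{G,j}$ are nonzero and at most $\bar\rho$ in magnitude.
- (G2) $\widehat Z_G\ge e^{Q_G}-\eta$ throughout $Y_G$.
- (G3) $\inf\widehat Z_G\le e^{-\chi}+\eta$.

**Lemma A.1 (Sampling).** For suitable absolute constants $C$ and $C'$, the following hold.

(a) Fix $G$, $i$ and $y\in Y_G$. Each of $|\widehat Z_G(y)-e^{Q_G(y)}|$ and $|\partial_i\widehat Z_G(y)-\partial_ie^{Q_G(y)}|$ exceeds $\eta$ with probability at most $e^{-3w}$.

(b) The sample is good with probability at least $0.9$.

*Proof.* Drop the index $G$. Let $a\sim N(\beta,\Sigma)$, $y\in Y$ and $X=e^{a^\top y}$. Then $\mathbb EX=e^{Q(y)}$ and $\mathbb Ea_iX=\partial_ie^{Q(y)}$. By (5),

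$$\mathbb EX^2=e^{Q(2y)}\le e^{70w}.$$

Also $|(\partial_iQ)(2y)|\le12\sigma\sqrt w$, so

$$\mathbb Ea_i^2X^2=e^{Q(2y)}\big(\Sigma_{ii}+(\partial_iQ)(2y)^2\big)\le145\sigma^2w\,e^{70w}\le e^{70w}.$$

Chebyshev's inequality bounds both probabilities in (a) by $e^{74w}/n_0$. This proves (a) for $C\ge77$. Applying (a) at the minimizers of the $Q_G$ gives (G3) with probability at least $0.99$.

For (G2), let $\varsigma$ be the largest difference between the empirical measure of the $\zeta_j$ and the Gaussian measure over half-spaces. Half-spaces have VC dimension $D+1$, so $\mathbb E\varsigma=O(\sqrt{D/n_0})$ (Vershynin, 2018, Theorem 8.3.23).

We have $\min\{X,B\}=\int_0^B\mathbf 1\{X>u\}\,du$, and each set $\{X>u\}$ is a half-space in $\zeta$, possibly empty or everything. Hence, simultaneously for all groups and all $y\in Y$,

$$\widehat Z(y)\ge\mathbb E\min\{X,B\}-B\varsigma\ge e^{Q(y)}-e^{70w}/B-B\varsigma .$$

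Take $B=2e^{72w}$, so that $e^{70w}/B=\eta/2$. Since $D\le e^w$, Markov's inequality gives $B\varsigma\le\eta/2$ with probability at least $0.99$ when $C$ is large.

For (G1), there are at most $e^{(C+2)w}$ entries. Each is a nondegenerate Gaussian with variance at most $\sigma^2$ and mean at most $2\sigma\sqrt w$ in magnitude. Choose $C'$ large in terms of $C$. A union bound then keeps all entries within $C'\sigma\sqrt w=\bar\rho$ with probability at least $0.99$. ∎

**Lemma A.2 (Membership).** For a good sample, the instance lies in $\mathcal E$. Moreover, $\widehat Z_G>e^{2w}$ outside $Y_G$, and $F_{\rm lse}(\lambda)\le w$ implies $\lambda_G\in Y_G$ for all $G$.

*Proof.* On the boundary of $Y_G$, (5) and (G2) give $\widehat Z_G\ge e^{2.5w}-\eta>e^{2w}$. Since $\widehat Z_G$ is convex and $\widehat Z_G(0)=1$, the bound persists outside $Y_G$. If $F_{\rm lse}(\lambda)\le w$, then $V(\lambda)\le e^w$. Hence $\widehat Z_G(\lambda_G)\le te^w/\omega\le e^{1.5w}$, and so $\lambda_G\in Y_G$.

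In the same way, $\widehat Z_G\ge1+2.5\chi-\eta>1$ on $\|y\|_{\Sigma_G}=5\sqrt\chi$. So $\widehat Z_G$ attains its minimum $\widehat Z_G^\star$ inside this ellipsoid. The minimizer has Euclidean norm at most $5\sqrt\chi\,k/\sigma\le r/(2\sqrt t)$.

By (G2), $\widehat Z^\star_G\ge e^{-2\chi}-\eta\ge1-2\theta-\eta$. Therefore $1-33\varepsilon\le V^\star\le1$, where $V^\star=\min V$. The optimal value of $\tau$ is

$$\tau^\star=-\log V^\star=F(0)\le34\varepsilon .$$

By (3), $|\lambda_0^\star|\le34\varepsilon/\sqrt{\bar h}\le34\sqrt\varepsilon\,r\le r/2$. Thus $\|\lambda^\star\|_2\le r$. The point $x(\lambda^\star)$ is positive and feasible, and $q=e_0/\rho_0$ fixes the total mass.

It remains to check the curvature. For row $0$, $h_0^\star=\rho_0^2=\bar h$. Group $G$ has optimal mass $\omega\widehat Z_G^\star/(tV^\star)$, so its rows satisfy

$$h_i^\star\le2\bar\rho^2\omega\widehat Z_G^\star/t .$$

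In the first case this is at most $\bar h$, because $\widehat Z^\star_G\le1$. In the second case, (G3) bounds it by $64\varepsilon e^{-\chi}/t=\varepsilon K_0^2/(tK_1^2)=\bar h$. ∎

## Appendix B. Proof of Theorem 3.1

Fix a method of work $W$ that solves $\mathcal E$. We may assume $W\le\operatorname{nnz}(A)K$. Since $\operatorname{nnz}(A)\le3tDn_0$ and each query costs at least $n_0$, the method makes at most $3mK\le e^w$ queries.

**The ideal run.** Given $Q_1,\dots,Q_t$, answer a query to row $i$ of group $G$ by

$$e^\tau\Big(\frac\omega t\,\partial_ie^{Q_G(\lambda_G)}+\eta U\Big).$$

Answer a query to row $0$ by

$$e^\tau\Big(\rho_0\Big(1-\omega+\frac\omega t\sum_Ge^{Q_G(\lambda_G)}\Big)+\eta U\Big)-\rho_0 .$$

Here $U$ is uniform on $[-1,1]$ and fresh for each query. This *ideal run* does not depend on the sample.

Define the payoff $\psi_Q(y)=\max\{0,1-e^{Q(y)}\}$. For $Q\in\mathcal Q$ it satisfies

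$$0\le\psi_Q\le2\theta,\qquad \psi_Q\le\max\{0,-Q\}.$$

**Lemma B.1 (Progress in the ideal run).** For all $Q_1,\dots,Q_t\in\mathcal Q$, the output of the ideal run satisfies

$$\mathbb E\,\frac1t\sum_G\psi_{Q_G}(\widehat\lambda_G)\ge\frac\theta8 .$$

*Proof.* Draw the sample independently of the ideal run. For a good sample, define a $w$-oracle that gives the ideal answer whenever Definition 2.1 permits it, and the exact derivative otherwise. By Lemma A.2, the method succeeds against this oracle with probability at least $2/3$. With the same seed and noise, that run equals the ideal run unless some ideal answer is not permitted.

Suppose the sample is good and a query has $F_{\rm lse}(\lambda)\le w$. Then every $\lambda_G$ lies in $Y_G$. If the relevant deviations in Lemma A.1(a) are at most $\eta$, the ideal answer has error at most

$$2\eta e^\tau\le4\eta Z\le e^{-w}Z,$$

and it is permitted. The ideal queries are independent of the sample. A union bound therefore shows that the sample is good and some answer is not permitted with probability at most $e^w\cdot t\cdot e^{-3w}\le0.1$.

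So with probability at least $0.9\cdot\frac23-0.1=\frac12$, the sample is good and the ideal output has $F_{\rm lse}(\widehat\lambda)\le\varepsilon$. On this event $V(\widehat\lambda)\le V^\star+2\varepsilon$. By (G3),

$$\frac1t\sum_G\widehat Z_G(\widehat\lambda_G)\le e^{-\chi}+\eta+\frac\theta8 .$$

We also have $\psi_{Q_G}\ge1-\widehat Z_G-\eta$ everywhere. Inside $Y_G$ this follows from (G2), and outside it the right side is negative. The average payoff on the event is therefore at least

$$1-e^{-\chi}-2\eta-\frac\theta8\ge\frac\theta2-\frac\theta8-\frac\theta8=\frac\theta4 .$$

Payoffs are nonnegative off the event, which proves the lemma. ∎

The next step embeds one problem among independent copies, as in direct-sum theorems for query complexity (Jain, Klauck and Santha, 2010). The noise $U$ supplies the continuity needed for a minimax argument.

**Lemma B.2 (One group).** Let $N_0=32W/(tn_0)$. There is a randomized algorithm that makes at most $3N_0$ value queries on any input and whose output $y$ satisfies $\mathbb E\psi_Q(y)\ge\theta/32$ for every $Q\in\mathcal Q$.

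*Proof.* Say that a query *involves* $G$ if its row lies in group $G$ or is row $0$. A group row costs $n_0$ and row $0$ costs more than $tn_0$. The numbers of queries involving the $t$ groups therefore sum to at most $W/n_0$. In any run, at most $t/32$ groups are involved in more than $N_0$ queries.

For a probability measure $\pi$ on $\mathcal Q$, define an algorithm $\mathcal S_\pi$ with input $Q$.

1. Pick $G$ uniformly, set $Q_G=Q$, and draw the other quadratics independently from $\pi$.
2. Simulate the ideal run and output $\widehat\lambda_G$.
3. If more than $N_0$ queries would involve $G$, stop and output $0$.

A query involving $G$ needs at most the three values $Q(\lambda_G)$ and $Q(\lambda_G\pm e_i)$. Other queries need none.

Let $P_\pi(Q)$ be the expected payoff of $\mathcal S_\pi$. When $Q\sim\pi$, the index $G$ is independent of the tuple of quadratics. Lemma B.1 then gives

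$$\int P_\pi\,d\pi\ge\frac\theta8-\frac{2\theta}{32}=\frac\theta{16}.\tag{6}$$

The function $P_\pi$ is continuous. To see this, couple the runs on $Q$ and $Q'$ query by query. After a common history, the next answers are uniform on intervals of equal length, and their centers converge as $Q'\to Q$. The number of queries is bounded, so by dominated convergence the runs separate with probability tending to zero. Finally, $\psi_{Q'}\to\psi_Q$ pointwise and boundedly.

Suppose that no convex combination of the functions $P_\pi$ lies in the open convex set $\{P\in C(\mathcal Q):P>\theta/32\}$. The Hahn–Banach and Riesz theorems give a nonzero measure separating the two sets. It is nonnegative, because the open set is closed under adding nonnegative functions. Normalize it to a probability measure $\pi$. Then $\int P_\pi\,d\pi\le\theta/32$, which contradicts (6).

Hence some finite mixture of the algorithms $\mathcal S_\pi$ has the required payoff on all of $\mathcal Q$. ∎

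**From partial progress to minimization.** Let $f$ be a quadratic on $\mathbb R^D$ with $k^{-2}I\preceq\nabla^2f\preceq I$ and a minimizer of norm at most $k$. Write $\operatorname{gap}(x)=f(x)-\min f$. Start at $x=0$, where the gap is at most $k^2/2$.

In one round, run the algorithm of Lemma B.2 on each of the functions

$$Q^{(j)}(y)=\chi_j\Big(f\big(x+\sigma y/\sqrt{\chi_j}\big)-f(x)\Big),\qquad \chi_j=\chi2^{-j},\quad 0\le j\le\log_2k^2 .$$

Evaluate $f$ at the resulting points, and move to the best of them if it improves on $x$.

If $\operatorname{gap}(x)>1$, some $j$ satisfies $2^j\le\operatorname{gap}(x)\le2^{j+1}$, and then $Q^{(j)}\in\mathcal Q$. The expected decrease of $f$ in the round is at least

$$\frac\theta{32\chi_j}\ge\frac{\theta}{64\chi}\operatorname{gap}(x)\ge\frac{\operatorname{gap}(x)}{64w}.$$

So the expectation of $\operatorname{gap}\cdot\mathbf 1\{\operatorname{gap}>1\}$ contracts by $1-1/(64w)$ per round. After $\lceil64w\log(2k^2)\rceil$ rounds it is at most $1/4$. The gap is then at most $1$ with probability at least $3/4$.

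Since $\log k\le w$, this procedure makes $O(w^3(N_0+1))$ value queries. Apply Theorem 3.4 with $L=1$, $\mu=k^{-2}$, $R=k$ and $\varepsilon_0=1$. Because $6\le k\le D$, it requires at least $Dk/4096$ queries. Hence $N_0\ge c_2Dk/w^3-1$ for an absolute $c_2>0$, and

$$W=\frac{tn_0N_0}{32}\ge\operatorname{nnz}(A)\Big(\frac{c_2k}{96w^3}-1\Big).$$

Together with (4), this proves Theorem 3.1. ∎

## Appendix C. Proof of Theorem 4.1

Write $\phi=\phi_{\rm se}$ and $\Phi_k=T_kF(u_k)+\frac12\|v_k-\lambda^\star\|^2$.

**Interpolation.** Suppose $\Phi_k\le\Pi$. On $\{F\le5\Delta_k\}$, inequality (2) gives

$$\|\nabla^2\phi\|_2\le\sum_id_ih_i=\frac{\operatorname{nnz}(A)}\gamma\sum_j\ell_jx_j\le\operatorname{nnz}(A)B_k\le M_k^2 .$$

Let $\bar y=(T_ku_k+\delta_k\lambda^\star)/T_{k+1}$. Convexity gives $F(\bar y)\le\Delta_k$, and the definition of $\delta_k$ gives $\|y_k-\bar y\|\le\sqrt{2\Delta_k}/M_k$. A gradient step of size $M_k^{-2}$ from $\bar y$ stays in the sublevel set, so $\|\nabla\phi(\bar y)\|\le M_k\sqrt{2\Delta_k}$.

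Follow the segment from $\bar y$ to $y_k$. Until $F$ reaches $5\Delta_k$, Taylor's formula bounds it by $\Delta_k+2\Delta_k+\Delta_k$. It therefore never reaches $5\Delta_k$, and

$$F(y_k)\le4\Delta_k\le24\bar\Delta .$$

**No abort.** Still assuming $\Phi_k\le\Pi$, inequality (2) with unit weights gives $Z(y_k)\le2+48\bar\Delta/\gamma$. So every factor has a level, and

$$x_j(y_k)\le\tilde x_j\le2x_j(y_k)+\frac{\varepsilon}{\gamma n}.$$

Feasibility gives $\rho_i|b_i|/\gamma\le h_i^\star$. Using (2) and $\varepsilon\le\Delta_k$,

$$\frac{\sum_id_iL_{k,i}}{\operatorname{nnz}(A)}\le2\widehat h+\frac4\gamma\sum_j\ell_jx_j(y_k)+\frac{2\widehat\rho^{\,2}\varepsilon}{\gamma^2}\le8\widehat h+\frac{34\widehat\rho^{\,2}\Delta_k}{\gamma^2}=B_k .$$

**The sampling law.** Whenever step 3 does not abort,

$$\sum_ip_{k,i}\le\sum_id_ip_{k,i}\le1,\qquad p_{k,i}\ge\frac{\sqrt{L_{k,i}}}{M_k}.\tag{7}$$

The last inequality is the arithmetic–geometric mean inequality.

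**Descent.** We have $|g_i|\le|b_i|+\sum_j|A_{ij}|x_j(y_k)\le\gamma L_{k,i}/(2\rho_i)$. The step $-g_ie_i/L_{k,i}$ therefore changes each $\log x_j$ by at most $1/2$. Along the step, $\partial^2_{ii}\phi\le e^{1/2}h_i(y_k)\le L_{k,i}$. So it decreases $\phi$ by at least $g_i^2/(2L_{k,i})$.

**The potential.** Condition on the past, and suppose $\Phi_k\le\Pi$. Expanding the squared norm and using the descent bound,

$$\begin{aligned}\mathbb E\Phi_{k+1}\le{}&T_{k+1}F(y_k)-\delta_k\langle\nabla\phi(y_k),v_k-\lambda^\star\rangle+\tfrac12\|v_k-\lambda^\star\|^2\\&+\sum_i\frac{g_i^2}2\Big(\frac{\delta_k^2}{p_{k,i}}-\frac{T_{k+1}p_{k,i}}{L_{k,i}}\Big).\end{aligned}\tag{8}$$

The last sum is nonpositive by (7) and $M_k^2\delta_k^2=T_{k+1}$. Convexity and the identity $T_k(u_k-y_k)+\delta_k(v_k-y_k)=0$ bound the first two terms together by $T_kF(u_k)$.

Thus $\Phi_k$, stopped when it first exceeds $\Pi$, is a nonnegative supermartingale. It starts at $\Phi_0\le r^2=\Pi/3$, so with probability at least $2/3$ it never exceeds $\Pi$. On that event the algorithm does not abort, and its output has $F\le\varepsilon$.

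**The number of steps.** The schedule is deterministic, and

$$\frac1{2M_k}\le\sqrt{T_{k+1}}-\sqrt{T_k}\le\frac1{M_k}.$$

We have $M_k\le\Gamma_0+\Gamma_1/\sqrt{T_k}$, where

$$\Gamma_0=\operatorname{nnz}(A)\sqrt{8\widehat h},\qquad \Gamma_1=\operatorname{nnz}(A)\,\widehat\rho\sqrt{34\Pi}/\gamma .$$

Each step therefore adds at least $1/(4\Gamma_0)$ to $\sqrt{T_k}$, or multiplies it by at least $1+1/(4\Gamma_1)$. The number of steps is

$$N=O\Big(1+\frac{r\Gamma_0}{\sqrt\varepsilon}+(1+\Gamma_1)\log\frac{6\bar\Delta}\varepsilon\Big).\tag{9}$$

**Maintaining the levels.** Store $v_k$ and $\bar u_k=T_k(u_k-v_k)$, together with $A^\top v_k$ and $A^\top\bar u_k$. Then $y_k=v_k+\bar u_k/T_{k+1}$. A step that draws no row changes none of the stored vectors. A step that draws row $i$ changes one coordinate of $v_k$ and $\bar u_k$, and at most $d_i$ entries of each product.

Consequently,

$$\gamma\log x_j(y_k)=a_j^\top v_k-c_j+\frac{a_j^\top\bar u_k}{T_{k+1}}$$

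is monotone in $k$ between draws of rows that contain $j$. The value of $T$ at which factor $j$ next changes level solves one linear equation in $1/T$.

Keep these values in a heap. At each step, recompute the levels and keys of the factors that have come due and of those touched in the previous step. Between two touches, a factor changes level at most $J+1$ times. If $W_0$ is the total degree of the rows drawn, there are $O((J+1)(n+W_0))$ recomputations.

**Drawing a row.** The law $p_k$ is a sum of three parts.

1. The first is uniform over the rows.
2. The second is proportional to $\rho_i|b_i|$ and is drawn from a static table.
3. The third is proportional to $\sum_j\rho_i|A_{ij}|\tilde x_j$. To sample it, draw $j$ from a binary sum tree with weights $\tilde x_j\sum_i\rho_i|A_{ij}|$. Then draw $i$ in proportion to $\rho_i|A_{ij}|$ from a static table for column $j$.

The three total masses are available in constant time. The test in step 3 needs only the running sum $\sum_j\ell_j\tilde x_j$ and a precomputed constant. After row $i$ is drawn, $g_i$, $L_{k,i}$ and $p_{k,i}$ are computed exactly in $O(d_i)$ operations.

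**Total work.** Each draw and each recomputation costs $O(\log(2n))$. Preparation and output cost $O(\operatorname{nnz}(A))$, since no row or column is zero. By (7), $\mathbb EW_0\le N$. The expected work is therefore

$$O\big((\operatorname{nnz}(A)+N)(J+1)\log(2n)\big).$$

Since $J=O(\log(2n(\gamma+\bar\Delta)/\varepsilon))$, the bound (9) proves the theorem. ∎

## Appendix D. Rounded derivatives and positive matrices

**Proof of Proposition 3.2.** Run Algorithm 1 of Podlipnova et al. from $z=0$, with singleton blocks and the explicit step. Use

$$\kappa_i=2\log2\cdot\bar h,\qquad \nu_i=2\alpha^2/\gamma^2,\qquad \bar\Delta=40\varepsilon,$$

and failure level $1/6$, so that $\Pi=6r^2$. These constants are valid by their Theorem 3.1. We write $\delta_k=T_{k+1}-T_k$ for their weights and $\bar L_{k,i}$ for their step constants.

Suppose $\Phi_k\le\Pi$. Their Lemma 4.1 states that $F(y_k)\le4\Pi/T_k$, and that the step $-g_ie_i/\bar L_{k,i}$ decreases $\phi_{\rm se}$ by at least $g_i^2/(2\bar L_{k,i})$. Here $4\Pi/T_k\le48\bar\Delta\le\gamma$, so $Z(y_k)\le4$ by (2). The oracle therefore errs by at most $4\alpha e^{-w}$.

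After soft-thresholding by that amount, the answer is $\tilde g_i=\vartheta_ig_i$, with $0\le\vartheta_i\le1$ and $|g_i-\tilde g_i|\le8\alpha e^{-w}$. By convexity, the step with $\tilde g_i$ decreases the objective by at least

$$\vartheta_i\frac{g_i^2}{2\bar L_{k,i}}\ge\frac{\tilde g_i^2}{2\bar L_{k,i}} .$$

The quadratic terms cancel as in (8), with $\tilde g_i$ in place of $g_i$. The linear term acquires an error of at most $8\delta_k\alpha e^{-w}\sqrt{2m\Pi}$.

The final weight satisfies $\sqrt{T_N}\le\sqrt{\Pi/\varepsilon}+\bar h^{-1/2}$, so $T_N\le12r^2/\varepsilon$. By (3), the errors sum to at most

$$333\sqrt m\,\alpha r^3e^{-w}/\varepsilon\le r^2 .$$

Add the sum of the remaining error bounds to the stopped potential. This gives a nonnegative supermartingale that starts at no more than $2r^2=\Pi/3$. The method therefore succeeds with probability at least $2/3$.

Since $\bar\Delta/\varepsilon$ is constant, the argument for (9) gives $O(mK)$ steps. Each costs at most $n\le2\operatorname{nnz}(A)/m$. ∎

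**Proof of Corollary 3.3.** Take an instance of $\mathcal E$, where now $\rho_0=\alpha$. Keep row $0$. Replace every other row $A_{i:}$ by the two rows $2\alpha\mathbf 1^\top\pm A_{i:}$, each with right-hand side $2\alpha$. The new entries lie in $[\alpha,3\alpha]$, and the new dual is

$$\phi_{\rm se}\Big(\lambda_0+2\sum_i(\lambda_i^++\lambda_i^-),\ \lambda^+-\lambda^-\Big).$$

This substitution preserves $Z$ and both gaps. A minimizer $(\lambda_0^\star,y^\star)$ of the old dual gives the minimizer $(\lambda_0^\star,y^\star/2,-y^\star/2)$ of the new one, and its norm is no larger.

Each new partial derivative is $\partial_0\phi_{\rm se}$ or $2\partial_0\phi_{\rm se}\pm\partial_i\phi_{\rm se}$. At most two old queries simulate it, with at most twice the cost. The error is at most $3\alpha e^{-w}Z$, which Definition 2.1 permits for the entry bound $3\alpha$.

The new matrix has at most four times as many nonzeros as the old one. Theorem 3.1, with $K_0=r\alpha/\sqrt{\gamma\varepsilon}$, now gives the claim. ∎
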